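# A Direct Proof of the Increase-along-Rays Theorem for Minty Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subseteq\mathbb R^n$ be star-shaped at $x^*$, and let $f:K\to\mathbb R$ be lower semicontinuous along the rays from $x^*$. Crespi, Ginchev and Rocca proved that $x^*$ solves the Minty variational inequality for the lower Dini derivative of $f$ if and only if $f$ increases along these rays. We give a proof that compares $f$ with one explicit affine function and applies the Minty inequality at no more than one point. It adapts the classical crossing-point method, and needs no mean value theorem, no Weierstrass theorem and no free parameter. Semicontinuity is used from one side only, and this one-sided condition is also necessary for increase along rays.

**Key words:** increase along rays, lower Dini derivative, Minty variational inequality, star-shaped sets

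## 1. Introduction

A variational inequality of Minty type (Minty (1967)) tests a candidate solution $x^*$ against first-order information at the other feasible points. Let $K\subseteq\mathbb R^n$ be star-shaped at $x^*$, and let $f:K\to\mathbb R$. The relevant information is the lower Dini derivative towards $x^*$,

$$
f'_-(y,x^*-y)=\liminf_{t\to+0}\frac{f(y+t(x^*-y))-f(y)}{t}\in[-\infty,+\infty],
$$

and $x^*$ is called a solution when

$$
\text{Minty VI}(f'_-,K)\qquad f'_-(y,x^*-y)\leqslant 0,\quad\forall y\in K.
$$

The main theorem of Crespi, Ginchev and Rocca (2005, Theorem 2) says that, for radially lower semicontinuous $f$, this happens exactly when $f$ increases along the rays from $x^*$. A version in linear spaces appears in (Crespi, Ginchev and Rocca (2004)). Such functions are now also studied under the name *star quasiconvex* (see e.g. (Khanh and Lara (2026))).

The 2005 proof rests on a mean value theorem of the type due to Diewert (1981). The shortest proof we know in the literature is that of Lassonde (2013, Proposition 1.1), stated for lower semicontinuous functions on convex sets, together with the lemma it quotes (Jules and Lassonde (2012, Lemma 3.1)). It assumes that monotonicity fails and chooses an intermediate slope. It then obtains a mean value inequality from the Weierstrass theorem, and rescales the direction of the derivative to reach the Minty inequality.

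Our proof omits these four steps. We draw one line and take the first point at which the graph of $f$ lies on or below it. At that point the slope of the line is seen to be nonnegative, and this is the desired inequality.

The use of an extreme crossing point is not ours. It is the classical method for monotonicity theorems in one variable, such as Zygmund's (see (Saks (1937, Chapter VI))). Its usual forms argue by contradiction, or use a line of slope $\varepsilon$ and let $\varepsilon\to0$. What we add is a choice of line that makes both unnecessary. Compared with that textbook argument the saving is small. Compared with the proofs above, it removes the mean value theorem and its proof altogether.

Section 2 fixes the definitions. Section 3 contains the proof and its one-sided refinement.

## 2. Functions Increasing along Rays

DEFINITION 1. The *kernel* of $K\subseteq\mathbb R^n$, denoted $\ker K$, is the set of points $x^*\in K$ such that the segment $[x^*,y]$ lies in $K$ for every $y\in K$. When $x^*\in\ker K$, we say that $K$ is *star-shaped* at $x^*$.

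DEFINITION 2. Let $x^*\in\ker K$ and $f:K\to\mathbb R$. For $y\in K$, consider the function $s\mapsto f(x^*+s(y-x^*))$ on the interval $\{s\geqslant0: x^*+s(y-x^*)\in K\}$.

(i) If it is nondecreasing for every $y\in K$, then $f$ is *increasing along rays*, written $f\in\mathrm{IAR}(K,x^*)$.

(ii) If it is lower semicontinuous for every $y\in K$, then $f$ is *radially lower semicontinuous*, written $f\in\mathrm{RLSC}(K,x^*)$.

Given two points of $K$ on one ray, we may call the farther one $y$. Hence $f\in\mathrm{IAR}(K,x^*)$ if and only if

$$
f(x^*+a(y-x^*))\leqslant f(y),\quad\forall y\in K,\ \forall a\in[0,1].\tag{1}
$$

## 3. Minty Solutions and Increase along Rays

THEOREM 1 (Crespi, Ginchev and Rocca). *Let $K\subseteq\mathbb R^n$, $x^*\in\ker K$ and $f:K\to\mathbb R$.*

(i) *If $f\in\mathrm{RLSC}(K,x^*)$ and $x^*$ solves* Minty VI$(f'_-,K)$*, then $f\in\mathrm{IAR}(K,x^*)$.*

(ii) *If $f\in\mathrm{IAR}(K,x^*)$, then $x^*$ solves* Minty VI$(f'_-,K)$.

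*Proof.* (i) Fix $y\in K$ and $a\in[0,1]$, and put

$$
x_s=x^*+s(y-x^*),\qquad g(s)=f(x_s),\qquad m=\tfrac12\,(g(1)-g(a)).
$$

By (1), we have to show that $m\geqslant0$. The set

$$
S=\{s\in[a,1]: g(s)\leqslant g(a)+m(1+s)\}
$$

contains $1$ and is closed by lower semicontinuity, so it has a least element $b$.

If $b=a$, then $m(1+a)\geqslant0$. If $b>a$, then for small $t>0$ the number $b-tb$ lies in $[a,1]\setminus S$, so

$$
g(b-tb)>g(a)+m(1+b)-tmb\geqslant g(b)-tmb.
$$

Since $x_{b-tb}=x_b+t(x^*-x_b)$, this gives $-mb\leqslant f'_-(x_b,x^*-x_b)\leqslant0$. In either case $m\geqslant0$.

(ii) By (1) with $a=1-t$, the quotients defining $f'_-(y,x^*-y)$ are nonpositive for $0<t\leqslant1$. ∎

REMARK 1. The line in the definition of $S$ joins $(-1,g(a))$ to $(1,g(1))$. The chord from $(a,g(a))$ would give no information here, since the first crossing would always be $a$. With the left anchor moved to $-1$, the line passes strictly below $(a,g(a))$ whenever its slope is negative. This is why no $\varepsilon$ is needed.

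REMARK 2. The proof involves only the segment $[x^*,y]$. It therefore holds unchanged in any real linear space, and $f$ need not be defined outside $K$.

COROLLARY 1. *Let $x^*\in\ker K$ and $f\in\mathrm{RLSC}(K,x^*)$. If $x^*$ solves* Minty VI$(f'_-,K)$*, then it minimizes $f$ over $K$.*

*Proof.* Apply Theorem 1(i) and take $a=0$ in (1). ∎

Semicontinuity served only to show that $S$ contains its infimum. For this, approach from the right is enough, which leads to a characterization with no standing regularity assumption on $f$. One-sided conditions of this kind are familiar in one variable (Saks (1937, Chapter VI)).

THEOREM 2. *Let $K\subseteq\mathbb R^n$, $x^*\in\ker K$ and $f:K\to\mathbb R$. Then $f\in\mathrm{IAR}(K,x^*)$ if and only if $x^*$ solves* Minty VI$(f'_-,K)$ *and*

$$
f(x^*+s(y-x^*))\leqslant\liminf_{r\to s+0}f(x^*+r(y-x^*)),\quad\forall y\in K,\ \forall s\in[0,1[.\tag{2}
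$$

*Proof.* If $f\in\mathrm{IAR}(K,x^*)$, then (2) follows from monotonicity and the Minty inequality from Theorem 1(ii).

Conversely, define $g$, $m$ and $S$ as in the proof of Theorem 1(i), and let $b=\inf S$. If $b$ were not in $S$, we would have $b<1$ and a sequence $s_k\in S$ decreasing strictly to $b$. Then (2) would give

$$
g(b)\leqslant\liminf_{k\to\infty}g(s_k)\leqslant g(a)+m(1+b),
$$

that is, $b\in S$. Thus $S$ has a least element, and the rest of that proof applies unchanged. ∎

The following examples show that (2) is strictly weaker than radial lower semicontinuity, and that it cannot be omitted.

EXAMPLE 1. Let $K=[0,3]$ and $x^*=0$. Put $f(x)=0$ for $x<1$ and $f(x)=1$ for $x\geqslant1$. This function is increasing and satisfies (2), but it is not lower semicontinuous at $1$.

EXAMPLE 2 (after Crespi, Ginchev and Rocca (2005, Example 2)). With the same $K$ and $x^*$, put $f(2)=1$ and $f(x)=0$ elsewhere. The derivative $f'_-(y,-y)$ equals $-\infty$ at $y=2$ and $0$ at every other point. So $x^*$ solves Minty VI$(f'_-,K)$, although $f$ is not increasing. Condition (2) fails at the point $2$.

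REMARK 3. The mean value theorem in (Crespi, Ginchev and Rocca (2005, Theorem 1)), which we have not used, needs a correction at the endpoints. It asserts that

$$
f(y+t(x^*-y))-f(y)\leqslant t\,f'_-(y+\alpha(x^*-y),x^*-y)
$$

for some $\alpha\in\,]0,t]$. Take $K=\mathbb R$, $x^*=0$, $y=1$ and $t=1/2$, and let $f$ be the lower semicontinuous function equal to $1$ for $x<1$ and to $0$ for $x\geqslant1$. The left side is $1$, while the right side is $0$ for every such $\alpha$. The correct range is $[0,t[$, as in (Jules and Lassonde (2012, Lemma 3.1)). The main theorem of the 2005 paper is unaffected.
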